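# THE PRICE OF SYMMETRY IN LEARNING A COMMON LANGUAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two strangers play a repeated coordination game with perfect monitoring. Each labels the actions privately, and the setting changes along a sequence that does not react to their play. Suppose that with preassigned roles they can guarantee $M$ miscoordinations in expectation. We ask what they can guarantee when both must use the same strategy. With two actions they can guarantee $M+O(\sqrt M+1)$, for every set of possible relabelings, and for some sets the square root is necessary. With any fixed number $k\ge3$ of actions, there are sets of relabelings, symmetric between the players, for which symmetry costs a constant factor greater than one. Thus roles are always asymptotically dispensable if and only if there are two actions.

## 1. Introduction

A language is easiest to learn when it is clear who is the teacher and who is the student. Two identical devices that meet for the first time have no such arrangement. How much do they lose by this?

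Leshno and Sudan (2013) model the search for a common language as a repeated coordination game in which each player labels the actions privately. They show that a deterministic strategy cannot coordinate with its own label-switched copy. They also show that randomization restores eventual coordination: the players toss coins to choose between an active and a passive role, and toss again if things go badly. Their results say that learning ends, but not what it costs.

We count the miscoordinations. The players' labelings differ by an unknown **dictionary**, which is known to lie in a set $G$. Let $M(G)$ be the best worst-case expected number of miscoordinations when the players may use different strategies. Let $M^{\rm sym}(G)$ be the same quantity when they must use the same strategy, with independent private coins. Throughout, monitoring is perfect, the environment does not react to play, the players' knowledge is symmetric, and computation is unrestricted.

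Guessing roles and starting over after a failure gives $M^{\rm sym}(G)\le 6M(G)+2$. Some constant factor may seem unavoidable, since the first guess fails half of the time and the players may be unable to tell that it has failed. We show that with two actions the factor can be removed:
$$M(G)\le M^{\rm sym}(G)\le M(G)+35\sqrt{M(G)}+300\qquad\text{for every }G.$$
We also give sets with $M(G)=m$ and $M^{\rm sym}(G)\ge m+\sqrt m/12$, so the order of the loss is optimal.

With three actions the factor cannot be removed. For every fixed $k\ge3$ we give sets with $M(G)\to\infty$ and
$$M^{\rm sym}(G)\ge\Big(1+\frac1{2k(k-1)^2}-o(1)\Big)M(G).$$

The difference lies in what a wrong guess about roles destroys. With two actions, players who know their roles learn the same thing from a period whatever they play. A wrong guess leaves only one bit of doubt about how to read the past. With three actions, what they learn depends on what they play, and a wrong guess can lose information in a constant fraction of the periods.

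### 1.1. Related and prior work.

The model and the device of guessing roles come from Leshno and Sudan (2013), who build on Goldreich et al. (2012). Juba and Vempala (2011) relate universal communication between a designated user and server to the mistake-bounded learning of Littlestone (1988). In the same spirit, our asymmetric benchmark for two actions is an online learning problem, whose value was determined by Filmus et al. (2023). These works settle the asymmetric side of our comparison. We know of no earlier bound on the symmetric side beyond the constant factor obtained by starting over.

Crawford and Haller (1990) and Kuusisto and Rönnholm (2021) study optimal symmetric play in a fixed coordination game. Symmetric rendezvous search (Anderson and Weber (1990), Cembrano et al. (2026)) asks a similar question without monitoring. In those problems one success is enough, while our players must learn a rule.

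Zhang et al. (2026) study the error probability of breaking symmetry over a known memoryless channel. Their converse compares the true play with one in which the players' views are conditionally independent and identically distributed, and our Theorem 3 uses the same kind of comparison. Our players face arbitrary sequences, over which symmetry may be impossible to break reliably. Bubeck et al. (2020) and Gan (2026) obtain square-root regret for adversarial multiplayer bandits, but their players have distinct identities from the start.

Our strategy borrows several tools. Its weights are those of Cesa-Bianchi et al. (2007). It guards against modifications of its own play, as in Blum and Mansour (2007), and it uses the jointly controlled lotteries of Aumann and Maschler (1995). Like Newman (1991), we replace a long shared random string by a short index. Since the environment comes from an arbitrary set, we build the indexed family online, by a balancing rule reminiscent of Cooper and Spencer (2006).

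### 1.2. Organization of this paper.

Section 2 illustrates the difficulty and Section 3 gives the model. Section 4 treats the asymmetric benchmark. Section 5 proves the upper bound for two actions, and Section 6 shows that it is tight. Section 7 treats three or more actions. Section 8 concludes.

## 2. Roles that cannot be verified

**Example 1.** In each city they visit, Alice and Bob choose between two restaurants, which each of them privately labels 0 and 1. Their labels are opposite in all but at most $m$ cities.

With roles, Alice picks her 1 and Bob picks his 0, and they miss each other in at most $m$ cities. Without roles, they can toss coins to decide who picks 1. But suppose the exceptional cities come at random, at a rate slightly below one half. Then the players meet about half of the time whether or not their coins differed. For a long while they cannot tell whether to toss again.

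**Example 2.** The pattern of opposite labels is complicated, and predicting it in a new city requires knowing it in all earlier cities.

Now there is a second problem. Alice observes Bob's choice, but she does not know which of his labels he used. If she is unsure of his role, she is unsure of everything she has learned. Discarding the doubtful history wastes a constant fraction of the effort. Keeping every interpretation of it creates the risk that a false interpretation persuades her to abandon roles that were working. Our strategy keeps every interpretation, and plays so that the false ones are unlikely to become persuasive.

## 3. Model and Definitions

There are $k\ge2$ actions, which each player labels by $\mathbb Z_k$. Let $\Theta$ be a set of descriptions. A **dictionary** $g$ assigns a permutation $g(\theta)$ of $\mathbb Z_k$ to each $\theta\in\Theta$. The action that player 2 calls $b$ is called $g(\theta)(b)$ by player 1.

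A sequence $\vec\theta=(\theta^1,\theta^2,\dots)$ is fixed before play and revealed one term at a time. In period $t$ both players see $\theta^t$, and they simultaneously choose $a^t$ and $b^t$ in their own labels. They coordinate if $a^t=g(\theta^t)(b^t)$. Each then sees the other's action in his own labels: player 1 sees $g(\theta^t)(b^t)$, and player 2 sees $g(\theta^t)^{-1}(a^t)$. We put $w^t=0$ if they coordinate and $w^t=1$ otherwise. Both players observe $w^t$.

A strategy chooses a label as a function of the player's observations and private coins. It is not told which player is using it. Let $C_T(A,B;g,\vec\theta)$ be the expected number of miscoordinations in the first $T$ periods when player 1 uses $A$ and player 2 uses $B$. Let
$$C(A,B;g)=\sup_{T,\vec\theta}C_T(A,B;g,\vec\theta).$$
If this is finite, then on every $\vec\theta$ the players eventually coordinate with probability one.

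**Definition 1.** A **knowledge set** is a nonempty set $G$ of dictionaries that is closed under taking pointwise inverses. We define
$$M(G)=\inf_{A,B}\sup_{g\in G}C(A,B;g),\qquad M^{\rm sym}(G)=\inf_{U}\sup_{g\in G}C(U,U;g).$$

Closure under inverses says that the players know the same things about each other. Clearly $M(G)\le M^{\rm sym}(G)$.

*Remark.* For $k=2$ every dictionary is its own inverse. We then treat $g(\theta)$ as a bit, so that
$$w^t=a^t\oplus b^t\oplus g(\theta^t).$$
The label switch of Leshno and Sudan (2013) is the dictionary $g\equiv1$.

## 4. Asymmetric Coordination: the benchmark

We first record what is achieved by guessing roles and starting over.

**Proposition 1.** *For every $k$ and every knowledge set $G$, $M^{\rm sym}(G)\le6M(G)+2$.*

*Proof.* Suppose $C(A,B;g)\le M$ for all $g\in G$. The same holds for the pair $(B,A)$, because $C(B,A;g)=C(A,B;g^{-1})$. Let $N=\lfloor2M\rfloor+1$. In each stage a player picks $A$ or $B$ by a fair coin, and runs it from the empty history until the $N$-th miscoordination of the stage.

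With probability $1/2$ the picks differ. In that case the stage costs at most $M$ in expectation, and it ends with probability at most $M/N\le1/2$. So each stage costs at most $(M+N)/2$ in expectation and ends with probability at most $3/4$. The total is at most $2(M+N)\le6M+2$. □

For two actions, asymmetric play is the same as prediction. A **predictor** $L$ maps a finite list $h$ of pairs in $\Theta\times\{0,1\}$, together with a new description $\theta$, to a number $L(h,\theta)\in[0,1]$.

**Lemma 1.** *Let $k=2$. For every pair $A,B$ there is a predictor $L$ such that, for all $g$, $\vec\theta$ and $T$,*
$$C_T(A,B;g,\vec\theta)=\sum_{t\le T}\big|L(h^t,\theta^t)-g(\theta^t)\big|,\qquad h^t=\big((\theta^\tau,g(\theta^\tau))\big)_{\tau<t}.$$
*Conversely, every predictor arises from some pair in this way.*

*Proof.* Let $A$ and $B$ play through the descriptions in $h$, with their labels opposite exactly where $h$ has the bit 1. Define $L(h,\theta)$ as the probability that they then choose different labels on $\theta$. The identity follows from $w^t=a^t\oplus b^t\oplus g(\theta^t)$.

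Conversely, let player 2 always play 0. Player 1 then observes each $g(\theta^t)$, and can play 1 with probability $L(h^t,\theta^t)$. □

Filmus et al. (2023) prove that the optimal worst-case total loss of a predictor on $G$ is its *randomized Littlestone dimension* $\mathrm{RL}(G)$. This is half the supremum, over binary trees shattered by $G$, of the expected length of a random walk from the root to a leaf. Hence $M(G)=\mathrm{RL}(G)$ when $k=2$. We use their theorem only to name this quantity.

## 5. Symmetric Coordination with Two Actions: positive results

Our main result says that any pair of strategies can be replaced by a single strategy at almost no cost.

**Theorem 1.** *Let $k=2$. For every pair $A,B$ and every $\varepsilon\in(0,1]$ there is a strategy $U$ such that, for every dictionary $g$,*
$$C(U,U;g)\le(1+\varepsilon)\,C(A,B;g)+300/\varepsilon .$$

We first explain the idea. Play proceeds in stages, and in each stage each player secretly chooses to be active or passive. Both compute a public proposal $y$. An active player plays $y$ and a passive player plays 0. If the roles differ, the proposal takes effect. If the roles are equal, the two actions cancel. After $j$ stages there are therefore only $2^j$ ways to read the history, and one of them is correct.

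A stage ends when, under some reading, the predictor of Lemma 1 would have done much better than the players did. This limits the loss in every stage, whatever the roles. It remains to ensure that a stage with different roles has a good chance of never ending. For this the proposals must keep up with all readings at once, including the false ones, and they must be random.

The randomness has to be public, and each public random bit takes a period of random play. So the players simulate a small population of deterministic plays, keep the population balanced, and follow one member chosen by lottery. The next lemma does the balancing. It allows an error, but charges it to members that miscoordinate.

**Lemma 2.** *Let $\eta>0$ and $\nu\ge1$. For $1\le i\le\nu$ and $y,x\in\{0,1\}$, let the numbers $D_i(y,x)\in[-4\eta,4\eta]$ satisfy*
$$D_i(y,1)=-D_i(y,0),\qquad D_i(0,0)\le0\le D_i(1,0).$$
*Then there are bits $y_1,\dots,y_\nu$ such that, for both values of $x$,*
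$$\sum_iD_i(y_i,x)\le\frac{16\eta}{\nu}\,\#\{i:y_i\ne x\}.$$

*Proof.* Let $S_u=\sum_{i\le u}D_i(1,0)+\sum_{i>u}D_i(0,0)$. Then $S_0\le0\le S_\nu$, and consecutive terms differ by at most $8\eta$. Let $u\ge1$ be the least index with $S_u\ge0$, so that
$$-8\eta\le S_{u-1}\le0\le S_u\le8\eta.$$

If $u\ge\nu/2$, set $y_i=1$ exactly for $i\le u$. For $x=1$ the sum is $-S_u\le0$. For $x=0$ it is $S_u\le8\eta\le16\eta u/\nu$.

If $u<\nu/2$, set $y_i=1$ exactly for $i<u$. For $x=0$ the sum is $S_{u-1}\le0$. For $x=1$ it is $-S_{u-1}\le8\eta\le16\eta(\nu-u+1)/\nu$. □

*Proof of Theorem 1.* Let $L$ be the predictor of $A,B$, and put
$$\eta=\varepsilon/5,\qquad\beta=\lceil\log_2(1/\eta)\rceil+10,\qquad d_j=j+\beta,\qquad n_j=2^{d_j}.$$

**Records and readings.** A *record* is a list of entries $(\theta,y,w,j')$, each consisting of a description, a proposal, an outcome and a stage number. A *reading* at stage $j$ is a vector $\sigma\in\{0,1\}^j$. Let $N_j=2^j$ be the number of readings.

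The reading $\sigma$ decodes the entry $e=(\theta,y,w,j')$ as the pair $(\theta,\,w\oplus\sigma_{j'}y)$. Its loss on that entry is
$$\ell^\sigma(e)=\big|L(h,\theta)-(w\oplus\sigma_{j'}y)\big|,$$
where $h$ is the decoded list of all earlier entries in the record. During stage $j$, a record $R$ has weights and potential
$$W^\sigma(R)=\prod_{e\in R\text{ of stage }j}\big(1+\eta\,(w(e)-\ell^\sigma(e))\big),\qquad\Phi(R)=\frac1{N_j}\sum_\sigma W^\sigma(R).$$
The weights are positive, and $\Phi=1$ at the start of a stage. A record is *alive* while $\Phi<4$. Once it dies, nothing more is added to it in that stage.

Given a live record $R_i$ and the current description $\theta$, let $D_i(y,x)$ be the change in $\Phi(R_i)$ caused by appending $e=(\theta,y,y\oplus x,j)$. That is,
$$D_i(y,x)=\frac{\eta}{N_j}\sum_\sigma W^\sigma(R_i)\,\big(w(e)-\ell^\sigma(e)\big).$$
These numbers satisfy the hypotheses of Lemma 2. Their absolute values are at most $\eta\Phi(R_i)<4\eta$. Changing $x$ replaces $w(e)$ by $1-w(e)$ and each $\ell^\sigma(e)$ by $1-\ell^\sigma(e)$, and so reverses the sign. Finally, when $x=0$ we have $w(e)=y$, which gives $D_i(0,0)\le0\le D_i(1,0)$.

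**The strategy.** The *current record* is initially empty. In stage $j=1,2,\dots$ each player does the following.

1. Play uniformly at random for $d_j$ *lottery periods*. Read their outcomes $w^t$ as a number $r\in\{1,\dots,n_j\}$.
2. Toss a private fair coin $\gamma_j\in\{0,1\}$. Make $n_j$ copies $R_1,\dots,R_{n_j}$ of the current record.
3. In each subsequent *working period*, compute bits $y_i$ for the live copies by the rule in the proof of Lemma 2, and play $\gamma_jy_r$. After observing the outcome $w$, set $x=w\oplus y_r$, and append $(\theta,y_i,y_i\oplus x,j)$ to each live copy $R_i$.
4. When $R_r$ dies, make it the current record and begin stage $j+1$.

The records depend only on descriptions and outcomes, so both players compute the same ones. Let $s_j$ be the sum modulo 2 of their two coins $\gamma_j$. It is a fair bit, independent of $r$ and of all earlier play. In a working period,
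$$w=g(\theta)\oplus s_jy_r.$$
The copy $R_r$ receives the entry $(\theta,y_r,w,j)$. Hence the *true reading* $s=(s_1,\dots,s_j)$ decodes every entry of $R_r$ correctly, as $(\theta,g(\theta))$.

**Accounting.** Fix $g$, $\vec\theta$ and $T$, and count only periods up to $T$. We use the following notation:

- $q_j$ is the probability that stage $j$ begins;
- $X_j$ is the number of miscoordinations in the working periods of stage $j$;
- $\Lambda_j$ is the total loss of the true reading on the entries that these periods add to $R_r$;
- $X=\sum_jX_j$ and $\Lambda=\sum_j\Lambda_j$;
- $Y$ is the number of lottery periods.

Applying Lemma 1 to the descriptions of the working periods gives, for every realization of the coins,
$$\Lambda\le C(A,B;g).\tag{1}$$

*Each stage loses little.* The potential of $R_r$ never exceeds $4(1+\eta)<5$, so $W^s(R_r)\le5N_j$. We have $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(w-\ell)^2\le w+\ell$ for $w,\ell\in[0,1]$. Therefore
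$$\ln(5N_j)\ge\eta(X_j-\Lambda_j)-\eta^2(X_j+\Lambda_j).$$
Whenever stage $j$ begins, we thus have
$$(1-\eta)X_j\le(1+\eta)\Lambda_j+\frac{\ln(5N_j)}{\eta}.\tag{2}$$

*Stages rarely end.* We claim that
$$q_{j+1}\le\frac34q_j+\frac{16\eta}{n_j}\,\mathbb EX_j.\tag{3}$$
Condition on all coins tossed before stage $j$, in a way that makes this stage begin, and on $s_j=1$. Write $n=n_j$. In every working period $x=g(\theta)$, so the $n$ copies evolve deterministically, in a way that does not depend on $r$. Continue this evolution to period $T$, even after $R_r$ has died.

Let $K$ be the number of copies that die. Let $Z$ be the total number of entries with outcome 1 appended to all copies. Since $r$ is uniform, the conditional probability that stage $j+1$ begins is at most $K/n$, and the conditional expectation of $X_j$ is $Z/n$.

Suppose $K>n/2$, and consider the first period after which more than $n/2$ copies are dead. At the end of that period the potentials of the $n$ copies sum to more than $2n$. At the start of the stage they summed to $n$. In each period up to and including that one, Lemma 2 was applied with $\nu\ge n/2$, so the total increase is at most $32\eta Z/n$. It follows that $16\eta Z/n^2>1/2$. Whether or not $K>n/2$, we obtain
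$$\frac Kn\le\frac12+\frac{16\eta}{n}\cdot\frac Zn .$$
When $s_j=0$, we bound the probability that stage $j+1$ begins by 1. Averaging over $s_j$ and the earlier coins gives (3).

*Summing over stages.* Let $c_j=d_j+\ln(5N_j)/\eta$. Suppose that positive numbers $V_j$ satisfy
$$V_j-\tfrac34V_{j+1}\ge c_j,\qquad 16V_{j+1}\le n_j\qquad(j\ge1).\tag{4}$$
We have $q_1=1$, and $q_j=0$ for $j>T$. By (3) and (4),
$$\sum_jc_jq_j\le V_1+\sum_jV_{j+1}\big(q_{j+1}-\tfrac34q_j\big)\le V_1+\eta\,\mathbb EX.$$
Combining this with (2) and $\mathbb EY\le\sum_jd_jq_j$ gives
$$\mathbb EY+(1-2\eta)\,\mathbb EX\le(1+\eta)\,\mathbb E\Lambda+V_1.$$
There are at most $X+Y$ miscoordinations. Since $\eta\le1/5$, we have $1-2\eta\ge3/5$ and $(1+\eta)/(1-2\eta)\le1+5\eta$. Hence
$$C_T(U,U;g,\vec\theta)\le(1+\varepsilon)\,\mathbb E\Lambda+\tfrac53V_1.\tag{5}$$

Take $V_j=(4j+32)/\eta$. Since $\eta\le1/5$, we have $\beta\le3/\eta$, and so
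$$c_j\le(j+5)/\eta=V_j-\tfrac34V_{j+1}.$$
Also $16V_{j+1}\le2^{j+10}/\eta\le n_j$. Thus (4) holds, and $\frac53V_1=300/\varepsilon$. The theorem follows from (1) and (5). □

**Corollary 1.** *For $k=2$ and every knowledge set $G$,*
$$\mathrm{RL}(G)\le M^{\rm sym}(G)\le\mathrm{RL}(G)+35\sqrt{\mathrm{RL}(G)}+300.$$

*Proof.* Let $M=M(G)=\mathrm{RL}(G)$, which we may assume is finite. Theorem 1 gives $M^{\rm sym}(G)\le(1+\varepsilon)M+300/\varepsilon$. Take $\varepsilon=\sqrt{300/M}$ if $M\ge300$, and $\varepsilon=1$ otherwise. □

Because Theorem 1 holds for each dictionary separately, it also applies to sets that have no uniform bound.

**Corollary 2.** *Let $k=2$, let $\mu$ be a probability distribution with full support on a countable set $G$, and let $\varepsilon\in(0,1]$. There is a strategy $U$ such that, for all $g\in G$,*
$$C(U,U;g)\le\frac{1+\varepsilon}2\log_2\frac1{\mu(g)}+\frac{300}\varepsilon.$$

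*Proof.* We use a standard predictor (see Cesa-Bianchi et al. (1997)). Among the dictionaries consistent with $h$, let $q$ be the $\mu$-proportion that take the value 1 at $\theta$. Since $q(1-q)\le1/4$, there is $p\in[0,1]$ with
$$p\le-\tfrac12\log_2(1-q),\qquad1-p\le-\tfrac12\log_2q.$$
Set $L(h,\theta)=p$, and set $L(h,\theta)=0$ if no dictionary is consistent with $h$. The losses telescope to at most $\frac12\log_2(1/\mu(g))$. Now apply Lemma 1 and Theorem 1. □

For example, let the descriptions be finite strings and let $G$ consist of all computable dictionaries. Then one strategy, not necessarily computable, eventually coordinates with every computable relabeling of itself. It pays about half a miscoordination per bit of a prefix-free program for the relabeling.

### 5.1. Comparison on the realized sequence.

Theorem 1 compares worst cases over $\vec\theta$. At the price of a logarithmic factor, the comparison can be made on each sequence and at each time. This version is meaningful even if the pair $A,B$ never stops miscoordinating.

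**Theorem 2.** *Let $k=2$. For every pair $A,B$ and every $\varepsilon\in(0,1]$ there is a strategy $U$ such that, for all $g$, $\vec\theta$ and $T$,*
$$C_T(U,U;g,\vec\theta)\le(1+\varepsilon)\,C_T(A,B;g,\vec\theta)+O\big(\varepsilon^{-1}\log(2/\varepsilon)\big).$$
*The implied constant is absolute.*

*Proof.* We modify the previous construction. The record now also lists the description of each lottery period, but not its outcome. A reading also guesses a bit for each lottery period so far, and includes these guesses in its decoded history. Thus $N_j=2^{j+d_1+\dots+d_j}$. The weights are still products over the working entries of stage $j$.

The true reading guesses $g(\theta)$ in every lottery period, so it decodes the entire true history. By Lemma 1, inequality (1) improves to $\Lambda\le C_T(A,B;g,\vec\theta)$. When $s_j=1$ the copies still do not depend on $r$. The proofs of (2), (3) and (5) are therefore unchanged.

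Take $\beta=2\lceil\log_2(1/\eta)\rceil+20$ and $V_j=8\beta(j+6)^2/\eta$. Then
$$c_j\le2\beta j^2/\eta\le V_j-\tfrac34V_{j+1}.$$
Since $(j+7)^2\le32\cdot2^j$ and $2^{12}\beta/\eta\le2^\beta$, we also have $16V_{j+1}\le2^{j+\beta}=n_j$. So (4) holds, and (5) gives the result. □

## 6. Symmetric Coordination with Two Actions: a matching lower bound

The square root in Corollary 1 is already needed in Example 1. Let $\Theta=\{1,2,\dots\}$, and let $G_m$ be the set of dictionaries that take the value 0 at most $m$ times.

**Theorem 3.** *For $k=2$ and every $m\ge1$, we have $M(G_m)=m$ and $M^{\rm sym}(G_m)\ge m+\sqrt m/12$.*

*Proof.* Let player 2 always play 0. Let player 1 play 1 on new descriptions, and the observed value of $g$ on repeated ones. This shows that $M(G_m)\le m$.

For the lower bounds, let $\theta^t=t$ and $\delta=1/(4\sqrt{2m})$. Draw $g(1),g(2),\dots$ independently, each equal to 1 with probability $\frac12+\delta$, until the time $\tau$ of the $m$-th zero. Set all later values to 1. Then $\tau\ge m$ and $\mathbb E\tau<\infty$. In every period,
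$$w^t=1-g(t)+\mathbf 1[a^t=b^t]\,(2g(t)-1).$$
The event $\{t\le\tau,\ a^t=b^t\}$ is determined before $g(t)$ is drawn. So for any pair of strategies,
$$\mathbb E\sum_{t\le\tau}w^t=m+2\delta\sum_t\mathbb P(t\le\tau,\ a^t=b^t)\ge m+2\delta\sum_{t\le m}\mathbb P(a^t=b^t).\tag{6}$$
In particular, $M(G_m)=m$.

Now let both players use $U$. Suppose for a moment that $g(1),\dots,g(m)$ were fair independent bits. Then $w^1,\dots,w^m$ would be uniform and independent of the players' coins. Each player's action is the same function of his own coins and the earlier outcomes. Given those outcomes, $a^t$ and $b^t$ would therefore be independent and identically distributed, and so equal with probability at least $1/2$.

The true law of $g(1),\dots,g(m)$ has relative entropy at most $4\delta^2m$ with respect to the uniform law. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt{2m}=1/4$. Hence $\mathbb P(a^t=b^t)\ge1/4$ for $t\le m$. The right side of (6) is then at least $m+\delta m/2\ge m+\sqrt m/12$. □

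Taking $m$ of order $\varepsilon^{-2}$ shows that the term $300/\varepsilon$ in Theorem 1 is also of optimal order.

## 7. Three or More Actions: impossibility results

We now show that Corollary 1 has no analogue for any larger number of actions.

**Theorem 4.** *Fix $k\ge3$. There are finite knowledge sets $H_m$ such that, as $m\to\infty$,*
$$M(H_m)=\Big(1-\frac1k+o(1)\Big)m,\qquad M^{\rm sym}(H_m)\ge\Big(1-\frac1k+\frac1{2k^2(k-1)}-o(1)\Big)m.$$
*In particular, for three actions the ratio $M^{\rm sym}(H_m)/M(H_m)$ is at least $25/24-o(1)$.*

The descriptions will be *lessons* and *quizzes*. A lesson prepares the players for its quiz if one of them plays 0 in it and the other plays 1. Symmetric players manage this at most half of the time, and the lessons do not help them to do better. Since descriptions may arrive in any order, we must also protect the asymmetric players from quizzes that come early. For this purpose each quiz carries a *key* that solves the remaining lessons.

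*Proof.* For a permutation $\pi$ of $\mathbb Z_k$, let $z(\pi)\in\{0,1,2\}$ be the number of its fixed points in $\{0,1\}$. These three values are distinct modulo $k$. Note that
$$z(\pi)\ne0\quad\text{implies}\quad\pi(1)\ne0.\tag{7}$$
Let $\rho_z$ be the involution $b\mapsto z-b$ of $\mathbb Z_k$.

A key is a list $\kappa=((u_i,v_i))_{i\le m}$ of pairs of labels. The descriptions are the lessons $i\in\{1,\dots,m\}$ and the quizzes $(i,\kappa')$, where $\kappa'$ is any key. Given permutations $\pi_1,\dots,\pi_m$ and a key $\kappa$, define a dictionary by
$$g(i)=\pi_i,\qquad g(i,\kappa)=\rho_{z(\pi_i)},\qquad g(i,\kappa')=\rho_0\quad(\kappa'\ne\kappa).$$
Let $H_m$ consist of the dictionaries of this form that satisfy two conditions.

- *The key fits:* either $\pi_i(v_i)=u_i$ for all $i$, or $\pi_i(u_i)=v_i$ for all $i$.
- *The permutations are typical:* each of $\#\{i:\pi_i(1)\ne0\}$ and $\#\{i:\pi_i(0)\ne1\}$ is at most $(1-1/k)m+m^{2/3}$.

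Inverting a dictionary replaces each $\pi_i$ by its inverse and keeps $\kappa$. This preserves both conditions, so $H_m$ is a knowledge set.

**Asymmetric players.** On a repeated description, player 2 repeats his earlier action and player 1 matches it. So only new descriptions matter.

Initially the players play $(0,1)$ in lessons and $(0,0)$ in quizzes. Call their first miscoordination in a quiz the *alert*. That quiz must carry the true key $\kappa$, which both players now know. After the alert they play as follows.

- In lesson $i$ they play $(u_i,v_i)$. If this ever fails, they play $(v_i,u_i)$ in all later lessons. This costs at most one miscoordination in total.
- In a quiz with a key other than $\kappa$ they play $(0,0)$, and coordinate.
- In quiz $(i,\kappa)$, if lesson $i$ came before the alert, then player 1 has seen $\pi_i(1)$ and player 2 has seen $\pi_i^{-1}(0)$. They play $\mathbf 1[\pi_i(1)=1]$ and $\mathbf 1[\pi_i^{-1}(0)=0]$. These sum to $z(\pi_i)$, so they coordinate.
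- In any other quiz $(i,\kappa)$ they play $(0,0)$. By (7), this fails only if $\pi_i(1)\ne0$.

Apart from the alert and one lesson after it, every miscoordination belongs to an index $i$ with $\pi_i(1)\ne0$. Each such index is charged at most once, either for its lesson before the alert or for its quiz after the alert. Hence
$$M(H_m)\le(1-1/k)m+m^{2/3}+2.$$

**A hard distribution.** Draw all the $\pi_i$ and $v_i$ uniformly and independently, and put $u_i=\pi_i(v_i)$. Present the lessons $1,\dots,m$, followed by the quizzes $(1,\kappa),\dots,(m,\kappa)$.

By Hoeffding's inequality, the dictionary lies outside $H_m$ with probability at most $2e^{-2m^{1/3}}$. This event contributes $o(1)$ to the expected cost of the $2m$ periods. It therefore suffices to bound that expected cost from below.

The actions $(a^i,b^i)$ in lesson $i$ are independent of $(\pi_i,v_i)$. So any pair of strategies fails each lesson with probability $1-1/k$. This proves the estimate for $M(H_m)$.

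**Symmetric players.** Let both players use $U$. Condition on the past and on the actions $(a,b)$ in lesson $i$. With probability $1/k$ the players coordinate, and each observes his own action. Otherwise their observations $\pi_i(b)$ and $\pi_i^{-1}(a)$ are independent and uniform on $\mathbb Z_k\setminus\{a\}$ and $\mathbb Z_k\setminus\{b\}$, because each such pair of values arises from exactly $(k-2)!$ permutations.

The players' histories during the lessons can therefore be generated as follows. First draw $w^1,\dots,w^m$ independently, each equal to 0 with probability $1/k$. Then run two independent copies of $U$. Show each copy its own action when $w^i=0$, and a uniformly random other label when $w^i=1$.

Given $w^1,\dots,w^m$, the actions $a^i$ and $b^i$ are thus independent and identically distributed. It follows that
$$\mathbb P\big(\{a^i,b^i\}=\{0,1\}\big)\le1/2.$$
Let $E_i$ be the event that $\{a^i,b^i\}\ne\{0,1\}$ and $(a^i,b^i)=(u_i,v_i)$. The pair $(u_i,v_i)$ is uniform on $\mathbb Z_k^2$ and independent of $(a^i,b^i)$. Hence $\mathbb P(E_i)\ge1/(2k^2)$.

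Now condition on all the players' coins, on $\kappa$, and on every permutation except $\pi_i$. These determine whether $E_i$ occurs, and they leave $\pi_i$ uniform subject to $\pi_i(v_i)=u_i$. On $E_i$ the players coordinate in lesson $i$, so nothing that either of them sees before quiz $i$ depends further on $\pi_i$. Their actions in that quiz are therefore fixed. They coordinate only if these actions sum to $z(\pi_i)$.

We claim that on $E_i$ no value of $z(\pi_i)$ has conditional probability above $1-1/(k-1)$. At least one of the labels 0 and 1 lies outside $\{u_i,v_i\}$. Such a label has a uniform image in $\mathbb Z_k\setminus\{u_i\}$, and so is fixed with probability $1/(k-1)$. There are two cases.

- If exactly one of 0 and 1 lies outside, then whether the other is fixed is already determined. So $z(\pi_i)$ takes two values, with probabilities $1/(k-1)$ and $1-1/(k-1)$. The claim follows because $k\ge3$.
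- If both lie outside, then the events $\pi_i(0)=0$ and $\pi_i(0)=1$ each have probability $1/(k-1)$. The first forces $z(\pi_i)\ne0$ and the second forces $z(\pi_i)=0$. The claim follows again.

Each quiz therefore fails with probability at least $1/(2k^2(k-1))$. Adding the cost of the lessons completes the proof. □

*Remark.* The lower bounds in Theorems 3 and 4 remain true if the symmetric players also share a public random string. Both proofs use a distribution over environments that does not depend on the strategy, so we may condition on that string.

## 8. Concluding Remarks

With two actions, agreeing in advance on who teaches and who learns saves at most order $\sqrt M+1$ out of $M$ miscoordinations, and sometimes saves that much. The players need not find out whether they have broken the symmetry. It is enough that they keep every reading of their history, and toss again only when some reading shows that they are losing. With three or more actions, roles can determine what there is to learn from a period, and they can be worth a constant fraction of the total cost.

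Several questions remain. For $k\ge3$, the worst asymptotic ratio $M^{\rm sym}/M$ lies between $1+1/(2k(k-1)^2)$ and $6$, and we do not know its value. We also do not know whether the logarithm in Theorem 2 is needed. Finally, our strategy evaluates the predictor on every reading of every copy, and we have made no attempt to make it efficient.
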